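# Loss-Triggered User Preference Learning for Edge Caching: Nearly Tight Error Bounds Under a Retraining Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge caching policy of Jiang, Ma, Bennis, Zheng and You predicts content popularity from one logistic model per user, and retrains a model only when its monitored loss raises an alarm. We determine, up to logarithmic factors, how accurately any such policy can predict a user's request probabilities. Requests follow a fixed logistic model with bounded weights and logits. The $N$-dimensional features of the $D$ contents are arbitrary but fixed in advance. With $K$ retrainings in expectation, where $N\ln^3D\lesssim K\le D$, the minimax cumulative absolute error is $\tilde\Theta(\sqrt{ND}+N(D/K)^{3/4})$, and the minimax cumulative squared error is $\tilde\Theta(N\sqrt{D/K})$. An absolute error of $\tilde O(\sqrt{ND})$ therefore takes $\tilde\Theta(N^{2/3}D^{1/3})$ retrainings. A timer needs $\tilde\Theta(\sqrt{ND})$, and a monitor that inspects the features needs only $\tilde O(N)$. The upper bounds are attained by randomly perturbing the deployed model and monitoring the exponential of the loss. If the features may depend on the deployed model, the lower bound for timers applies to loss monitors as well.

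## I. Introduction

Fog access points have small caches and must predict which contents their users will request. Jiang *et al.* [1] do so by averaging logistic preference models, one for each regional user. To avoid continuous training, each model stays frozen while its average logistic loss is monitored, and it is retrained offline when that average reaches a threshold. Theorem 2 of [1] states that the cumulative absolute prediction error over $D$ requests is $O(\sqrt D)$. Its proof, however, invokes a regret bound for a learner that is updated after every sample. It is thus open how much accuracy is lost by waiting for the loss to signal a problem.

The regret analyses of caching in [2]–[4] place no limit on model updates. Such limits have been studied in online learning. The rarely switching rule of [5] makes $O(N\ln D)$ updates in dimension $N$, but it inspects every feature vector. The shrinking dartboard method [6] decides on a switch from the incurred loss. Its continuous version [7] has regret $\tilde O(\sqrt{ND}+ND/K)$ with $K$ switches, even for adversarial convex losses. The faster rates of [8] for strongly convex losses use the entire loss function in every round.

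Performance monitors have been designed for drift detection [9], risk tracking [10], calibration [11] and linear quadratic control [12]. Their guarantees concern false alarms and detection. Recent studies of when to retrain are decision-theoretic [13] or empirical [14]. To our knowledge, no earlier work proves a lower bound on cumulative error that is specific to loss monitors, or shows that they can improve on the worst-case rate of a timer.

Our contributions, for a fixed logistic preference model with bounded weights and logits, are as follows.

1. We prove lower bounds for every loss-triggered policy, whatever its test and training method. For fixed $N$, absolute error $O(\sqrt D)$ requires $\tilde\Omega(D^{1/3})$ retrainings, and polylogarithmic logistic regret requires $\tilde\Omega(D)$.
2. We give a policy that matches the error bounds in $N$, $D$ and $K$, up to logarithmic factors, for features fixed in advance and $K\gtrsim N\ln^3D$. Its squared error is $\tilde O(N\sqrt{D/K})$, compared with the rate $\sqrt{ND}+ND/K$ of [7].
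3. We show that timers have error $\Omega(ND/K)$. The same holds for loss monitors when the features can react to the deployed model.
4. We transfer the bounds to regional popularity, with a gap of $\sqrt U$, when $U$ independent users run copies of the same policy.

Several ingredients are borrowed. The estimator is a variant of the online Newton step [15], and the perturbation has the covariance used in linear Thompson sampling [16]. Adding secret noise to expose an otherwise invisible fault is the idea of watermarking in control [17]. The lower bound uses the classical $n^{-1/4}$ resolution limit for mixtures [18].

Section II formulates the problem, Section III describes the policy, Section IV states the bounds, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Preference Learning Scenario

Consider one user and contents $d=1,\dots,D$ with features $x_d\in[0,1]^N$, where $5\le N\le D$. The label $y_d\in\{0,1\}$ indicates whether the user requests content $d$. The labels are independent, with
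$$
p_d=\Pr(y_d=1)=\sigma(s_d),\qquad s_d=x_d^Tw^*,\qquad \sigma(s)=\frac1{1+e^{-s}}.
$$
Fix a constant $B\ge2$. An *instance* is a tuple $(w^*,x_1,\dots,x_D)$ with $\|w^*\|_\infty\le B$ and $|s_d|\le B$ for all $d$. A policy knows $N$, $D$ and $B$, and may use a private random seed.

Before sample $d$, the policy has a deployed vector $w_d\in\mathbb R^N$. Its logit, prediction and loss are
$$
z_d=x_d^Tw_d,\qquad \hat p_d=\sigma(z_d),\qquad \ell_d=\ln\big(1+e^{-(2y_d-1)z_d}\big).
$$

### B. Retraining Problem Formulation

After each sample, a monitor decides whether to retrain. A retraining reads all samples so far and chooses the next deployed vector arbitrarily. Without a retraining, $w_{d+1}=w_d$.

The monitor may always use the clock, the seed and all samples up to the last retraining. Policies differ in what it sees of the later samples:

- a *timer* policy sees nothing;
- a *loss-triggered* policy sees their losses;
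- a *feature-aware* policy sees their features and labels.

The policy of [1] is loss-triggered. A policy has *budget* $K$ if its expected number of retrainings is at most $K$ on every instance. Its worst-case errors and logistic regret are
$$
\mathcal E_q=\sup\,\mathbb E\sum_{d=1}^D|\hat p_d-p_d|^q\quad(q=1,2),\qquad
\mathcal R=\sup\,\mathbb E\sum_{d=1}^D(\ell_d-\ell_d^*).
$$
The suprema are over instances, and $\ell_d^*$ is the loss of $w^*$. Pinsker's inequality gives $\mathcal R\ge2\mathcal E_2$. The per-user absolute error is the quantity from which [1, Appendix B] derives its popularity bound.

Write $\Lambda=\ln D$. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve positive constants that depend only on $B$. Tildes hide powers of $\Lambda$.

*Remark.* The rule of [1] retrains when the average loss since the last update is at least $\gamma$. For any fixed $\gamma$ and initial vector, it has either linear budget or linear error. If $\gamma\le\ln2$, zero features make it fire after every sample. If $\gamma>\ln 2$, use zero features except in a sufficiently small final fraction of the samples, where the feature is the first unit vector. The rule never fires, and the error is linear for one of $w^*_1=\pm1$. A different test is therefore needed.

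## III. The Proposed Loss-Triggered Policy

### A. Policy Description

The parameter $L\le D$ is a power of two. Let $n(t)$ be the largest power of two that divides $t$ and is at most $L$, with $n(0)=L$. The estimate $v_t$ and matrix $V_t$ are defined in Section III-C.

**Algorithm 1.** At time $t=0$, and at every retraining time $t<D$:

1. Compute $v_t$ and $V_t$ from the recorded samples.
2. Draw a fresh $g\sim\mathcal N(0,I)$ and deploy $w=v_t+V_t^{-1/2}g$.
3. Set $n=n(t)$ and $\tau=4e^{B+1}\sqrt{n\Lambda}$.
4. Retrain after the first sample $d>t$ for which one of the following holds:
   - (a) $d=t+n$;
   - (b) $\ell_d\notin[\ln(1+e^{-B-1}),\ \ln(1+e^{B+1})]$;
   - (c) $\big|\sum_{i=t+1}^d(e^{\ell_i}-2)\big|>\tau$.

We call (b) and (c) *alarms*. Condition (b) is equivalent to $|z_d|>B+1$. The monitor maintains only a counter and a running sum.

### B. Online Loss Monitoring

The mean loss of a correct model depends on the features. The mean of its exponential does not. For a deployed logit $z$,
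$$
\mathbb E[e^{\ell_d}-2]=p_de^{-z}+(1-p_d)e^{z}-1. \tag{1}
$$
This expression vanishes at $z=s_d$ and is strongly convex in $z$.

It takes both signs, so errors on different contents can cancel. The perturbation in step 2 makes a precise cancellation unlikely.

### C. Offline User Preference Learning

Put $\eta=1/\sigma'(B)$, $V_0=I$ and $v_0=0$. Let $\bar z_d$ be $x_d^Tv_{d-1}$ clipped to $[-B,B]$, and define
$$
r_d=\bar z_d+\eta\big(y_d-\sigma(\bar z_d)\big),\qquad V_d=V_{d-1}+x_dx_d^T,\qquad v_d=V_d^{-1}\sum_{i\le d}r_ix_i. \tag{2}
$$
The recursion is run only during a retraining, in one pass over the new samples, which can then be discarded. It costs $O(N^2)$ operations per sample, and step 2 costs $O(N^3)$ per retraining. The pair $(v_d,V_d)$ does not depend on the retraining times or on the perturbations.

## IV. Performance Analysis

### A. The Lower Bound of the Prediction Error

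**Theorem 1.** *Let $N\le K\le D$. Every loss-triggered policy with budget $K$ satisfies*
$$
\mathcal E_1\gtrsim\sqrt{ND}+\frac N\Lambda\Big(\frac DK\Big)^{3/4},\qquad
\mathcal R\ge2\mathcal E_2\gtrsim\frac N\Lambda\Big(\frac DK\Big)^{1/2}.
$$
*This remains true if the monitor sees both $z_d$ and $y_d$. If the deployed vectors always satisfy $\|w_d\|_\infty\le W$, then $\Lambda$ can be replaced by $\ln(2+W)$.*

The proof is in Appendix A.

The obstacle is a burst of contents that vary along a feature not yet learned. An error of size $\varepsilon$ and random sign changes what the monitor sees only at order $\varepsilon^2$, so it stays hidden for about $\varepsilon^{-4}$ samples. Unprompted retrainings are about $D/K$ samples apart. An error of size $(D/K)^{-1/4}$ can therefore last for $D/K$ samples, and this can happen in order $N$ directions.

### B. The Upper Bound of the Prediction Error

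**Theorem 2.** *Algorithm 1 has budget $D/L+CN\Lambda^3$ and satisfies*
$$
\mathcal E_1\lesssim\sqrt{ND}\,\Lambda+NL^{3/4}\Lambda^{7/4},\qquad
\mathcal E_2\lesssim N\sqrt L\,\Lambda^{5/2},\qquad
\mathcal R\lesssim N\big(\sqrt L+\sqrt N\big)\Lambda^{5/2}.
$$

The proof is in Appendix B.

For $2CN\Lambda^3\le K\le D$, choose $L\in[2D/K,4D/K)$. Theorems 1 and 2 then match up to powers of $\Lambda$ for both errors. They also match for the regret when $K\le D/N$.

For fixed $N$, the two $\sqrt D$ rates in [1] thus behave differently. Logistic regret $\tilde O(\sqrt D)$ is attainable with polylogarithmically many retrainings, and its exponent cannot be improved at that budget. At the same budget, the best absolute error is $\tilde\Theta(D^{3/4})$. Reducing it to $\tilde O(\sqrt D)$ takes $\tilde\Theta(D^{1/3})$ retrainings.

### C. Comparison With Other Monitors

**Theorem 3.** *Let $N\le K\le D$.*

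1. *Every timer policy with budget $K$ has $\mathcal E_1,\mathcal E_2\gtrsim ND/K$. Some such policy has $\mathcal E_1\lesssim\sqrt{ND\Lambda}+ND\Lambda/K$ and $\mathcal E_2\lesssim ND\Lambda/K$.*
2. *Every policy has $\mathcal E_1\gtrsim\sqrt{ND}$ and $\mathcal E_2\gtrsim N$. Some feature-aware policy with budget $N\log_2(1+D)$ has $\mathcal E_1\lesssim\sqrt{ND\Lambda}$ and $\mathcal E_2\lesssim N\Lambda$.*
3. *Enlarge the class of instances so that $x_d$ may depend on $w_1,\dots,w_d$. Every loss-triggered policy with budget $K$ on this class has $\mathcal E_1,\mathcal E_2\gtrsim ND/K$ on it.*

The proof is in Appendix C. Part 2 uses standard arguments, including the switching idea of [5], and is included for comparison.

**Table I.** Minimax rates up to powers of $\Lambda$, for features fixed in advance and $N\Lambda^3\lesssim K\le D$.

| Monitor | $\mathcal E_1$ | $\mathcal E_2$ | Budget for $\mathcal E_1=\tilde O(\sqrt{ND})$ |
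|---|---|---|---|
| Timer | $\sqrt{ND}+ND/K$ | $ND/K$ | $N^{1/2}D^{1/2}$ |
| Loss-triggered | $\sqrt{ND}+N(D/K)^{3/4}$ | $N(D/K)^{1/2}$ | $N^{2/3}D^{1/3}$ |
| Feature-aware | $\sqrt{ND}$ | $N$ | at most $N$ |

### D. The Regional Popularity Prediction Error

Consider a fixed set of $U$ users who face the same contents and have independent labels. Each user's model is maintained by an independent copy of one policy. As in [1], the true and predicted popularities $P_d$ and $\hat P_d$ are the averages of $p_d$ and $\hat p_d$ over the users.

**Theorem 4.** *With the supremum taken over the features and all users' preferences,*
$$
\frac{\mathcal E_1}{\sqrt U}\lesssim\sup\,\mathbb E\sum_{d=1}^D|\hat P_d-P_d|\le\mathcal E_1.
$$
*Moreover, group the contents into periods, and in each period select as many contents as the cache holds, in decreasing order of $\hat P_d$. Their total true popularity falls short of the optimal selection by at most $\sum_d|\hat P_d-P_d|$.*

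The proof is in Appendix D. For every fixed $U$, the absolute-error rates of Table I therefore hold for regional popularity as well.

## V. Conclusions

For a fixed logistic preference and features fixed in advance, loss monitoring lowers the retraining budget needed for nearly optimal absolute error from about $\sqrt{ND}$ to about $N^{2/3}D^{1/3}$. No loss monitor improves on this by more than logarithmic factors.

We have not optimized those factors or the constants, which are exponential in $B$. The upper bound does not cover drifting preferences. The lower bound concerns prediction error and logistic regret, and we do not claim a corresponding bound for the cache hit rate.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\phi(\xi)$ be proportional to $\xi^3(1-\xi)^3$ on $[0,1]$ and zero elsewhere, with $\int\phi^2=1$. Let $\xi$ have density $\phi^2$, let $\chi$ be an independent uniform sign, and let $y$ be Bernoulli with mean $\sigma(\xi+\chi\beta)$. If $|\alpha|,|\beta|\le4\varepsilon\le1$, the law of $L$ independent copies of $(\xi+\chi\alpha,y)$ is within total variation distance $C\sqrt L\,\varepsilon^2$ of its law for $\alpha=\beta=0$.*

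*Proof.* Fix an outcome $(z,y)$ and put
$$
f(\lambda)=\phi(z-\lambda\alpha)\sqrt{\sigma\big((2y-1)(z-\lambda\alpha+\lambda\beta)\big)}.
$$
The two densities at $(z,y)$ are $(f(1)^2+f(-1)^2)/2$ and $f(0)^2$.

The functions $\phi$ and $\sqrt\sigma$ and their first two derivatives are bounded. Hence $|f''|\le\kappa$ on $\mathbb R$, where $\kappa=C\varepsilon^2$. Since $f\ge0$, the quadratic $f(0)+\lambda f'(0)+\kappa\lambda^2/2$ is nonnegative, so $f'(0)^2\le2\kappa f(0)$.

By Taylor's theorem and the triangle inequality in $\mathbb R^2$, the square root of the first density is within $\kappa/2$ of $\sqrt{f(0)^2+f'(0)^2}$. This number lies in $[f(0),f(0)+\kappa]$. Both densities vanish for $z\notin[-1,2]$, so their squared Hellinger distance is $O(\varepsilon^4)$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. ∎

**Step 1: a bound for all policies.** Let $n=\lfloor D/N\rfloor$ and $\delta=n^{-1/2}$. Present each unit vector $n$ times, and pad with zero features. Give $w^*$ independent uniform entries $\pm\delta$.

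The Kullback–Leibler divergence between $n$ labels under the two signs is $n\delta\tanh(\delta/2)\le1/2$, so their total variation distance is at most $1/2$. Each of the $Nn$ predictions therefore errs by at least $\sigma(\delta)-1/2\gtrsim\delta$ with probability at least $1/4$. Thus
$$
\mathcal E_q\gtrsim N(D/N)^{1-q/2}. \tag{3}
$$
This gives the term $\sqrt{ND}$, and the whole theorem when $K>D/18$. Assume from now on that $K\le D/18$.

**Step 2: a random instance.** Put
$$
J=\lfloor(N-1)/4\rfloor,\qquad H=\lceil8K/J\rceil,\qquad L=\lfloor D/(2JH)\rfloor.
$$
Then $J\ge N/8$ and $L\ge\max\{1,D/(36K)\}$. Use $J$ epochs, each consisting of $2H$ blocks of length $L$, and pad with zero features. For a sufficiently small absolute constant $c_0$, let
$$
\varepsilon=c_0L^{-1/4},\qquad i_*=\lceil\log_2D\rceil,\qquad \delta_i=2^{i-i_*}\varepsilon\quad(0\le i\le i_*).
$$
In particular, $\delta_0\le\varepsilon/D$.

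For each epoch, independently and uniformly choose a sign $\theta$, an index $i$ and one *special* block. The amplitude $\delta$ is $\delta_i$ in the special block and $\delta_0$ in the others.

The first coordinate of $w^*$ is $1$. Each epoch has its own pair of coordinates, on which $w^*$ equals $(\theta/2,-\theta/2)$. For every sample of the epoch, draw fresh $\xi$ and $\chi$ as in Lemma 1. The feature vector has first coordinate $\xi$, entries $(\frac12+\chi\delta,\frac12-\chi\delta)$ on the epoch's pair, and zeros elsewhere. The true logit is $\xi+\theta\chi\delta$. Every realization is an instance, so the expected number of retrainings is at most $K$.

For epoch $j$, let $\mathbb P_j^0$ be the law conditioned on its special block having index greater than $H$. For $h\le H$, let $\mathbb P_j^h$ be the law conditioned on that index being $h$. Let $Z_{jh}$ be the event that no retraining follows any sample of block $h$. The conditioning event of $\mathbb P_j^0$ has probability $1/2$, so
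$$
\sum_{j=1}^J\sum_{h=1}^H\mathbb P_j^0(Z_{jh})\ge JH-2K\ge\tfrac34JH. \tag{4}
$$

**Step 3: one block.** Fix $j$ and $h\le H$. Let $\mathcal F$ consist of the seed and all samples before this block. The pair $(\mathcal F,\theta)$ has the same law under $\mathbb P_j^0$ and $\mathbb P_j^h$, and $i$ is independent of it.

Each earlier label of the epoch changes the log-likelihood ratio of $\theta=\pm1$ by at most $2\delta_0$. Since $2D\delta_0\le2\varepsilon\le\ln2$, both signs have conditional probability at least $1/3$ given $\mathcal F$.

The vector $w$ deployed at the start of the block is determined by $\mathcal F$. In this epoch its logit has the form
$$
x^Tw=b_0+b_1\xi+b_2\chi\delta.
$$
Call the sequence of pairs $(x_d^Tw,y_d)$ in the block the *view*. The event $Z_{jh}$ is determined by $\mathcal F$ and the view. Let $\Pi(\theta,\delta)$ be the law of the view given $\mathcal F$, the sign and the amplitude.

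Select a sign $\bar\theta$ with $|b_2-\bar\theta|=|b_2|+1$. If $|b_1|<1/2$, set $\bar\imath=0$. Otherwise let $\bar\imath$ be the least index with $(|b_2|+1)\delta_{\bar\imath}\ge\varepsilon$, which exists because $\delta_{i_*}=\varepsilon$. This choice has two properties.

*(i) For either sign $\theta'$, the laws $\Pi(\bar\theta,\delta_{\bar\imath})$ and $\Pi(\theta',\delta_0)$ are within total variation distance $1/8$.*

If $\bar\imath=0$, coupling the labels bounds the distance by $L\delta_0\le\varepsilon$. If $\bar\imath>0$, then $|b_1|\ge1/2$ and $(|b_2|+1)\delta_{\bar\imath}<2\varepsilon$. Subtract $b_0$ from the logits and divide by $b_1$. Lemma 1 applies to both laws, with $\alpha=b_2\delta/b_1$ and $\beta=\pm\delta$. Their distance is at most $2Cc_0^2\le1/8$.

*(ii) Given $\mathcal F$ and $(\theta,i)=(\bar\theta,\bar\imath)$, with probability at least $1/2$ the vector $w$ has prediction error at least $\sigma'(3)\varepsilon$ on at least $L/2$ samples of the special block.*

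The logit error is $b_0+(b_1-1)\xi+(b_2-\bar\theta)\chi\delta_{\bar\imath}$. If $|b_1|<1/2$, its magnitude is below $\varepsilon$ with probability at most $4\varepsilon\max\phi^2\le1/2$. Otherwise, for every $\xi$, its magnitude is at least $\varepsilon$ for one of the two signs $\chi$. True logits lie in $[-2,2]$, so such a logit error gives a prediction error of at least $\sigma'(3)\varepsilon$. Independence of the samples proves (ii).

Let $Y_{jh}$ be the event described in (ii). The two properties imply
$$
\mathbb P_j^h(Z_{jh}\cap Y_{jh}\mid\mathcal F)\ge\frac{\mathbb P_j^0(Z_{jh}\mid\mathcal F)-\frac18-\frac12}{3(i_*+1)}. \tag{5}
$$

**Step 4: summation.** On $Z_{jh}$, the vector $w$ is used throughout the block. Each block is special with probability $1/(2H)$. Averaging (5) over $\mathcal F$ and applying (4) gives
$$
\mathcal E_q\ge\frac1{2H}\cdot\frac{JH/8}{3(i_*+1)}\cdot\frac L2\big(\sigma'(3)\varepsilon\big)^q\gtrsim\frac N\Lambda\Big(\frac DK\Big)^{1-q/4}.
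$$

Finally, suppose $\|w\|_\infty\le W$. Then $|b_2|\le2W$, so either $\bar\imath=0$ or $\delta_{\bar\imath}\ge\varepsilon/(2W+1)$. Drawing $i$ only from these $O(\ln(2+W))$ indices proves the last assertion. ∎

## Appendix B. Proof of Theorem 2

For an interval $\mathcal I=\{t+1,\dots,t'\}$, define
$$
\tilde x_d=V_t^{-1/2}x_d,\qquad A=\sum_{d\in\mathcal I}\tilde x_d\tilde x_d^T,\qquad a=V_t^{1/2}(v_t-w^*),
$$
$$
m(\mathcal I)=\operatorname{tr}\big(A(I+A)^{-1}\big)+a^TA(I+A)^{-1}a.
$$
The quantity $m(\mathcal I)$ measures how much there is to learn in $\mathcal I$. We will charge both alarms and errors to it.

**Lemma 2.** *For every deterministic partition of $\{1,\dots,D\}$ into intervals, $\sum_{\mathcal I}\mathbb E\,m(\mathcal I)\lesssim N\Lambda$.*

*Proof.* Put $\zeta_d=r_d-s_d$, $\mu_d=\mathbb E[\zeta_d\mid y_1,\dots,y_{d-1}]$ and $e_d=x_d^Tv_{d-1}-s_d$. Then $|\zeta_d|\le2B+\eta$. By the mean value theorem,
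$$
\mu_d=(\bar z_d-s_d)\big(1-\eta\sigma'(s)\big)\quad\text{for some }s\in[-B,B].
$$
Since $\eta\sigma'(s)\ge1$, we have $\mu_de_d\le0$. Also $\mu_d^2\lesssim\min\{e_d^2,1\}$.

Let $\Phi_t=(v_t-w^*)^TV_t(v_t-w^*)$, so that $\Phi_0\le B^2N$. For an interval $\mathcal I$, let $X$ have rows $\tilde x_d^T$, put $S=I+XX^T$, and collect the $\zeta_d$ and $\mu_d$ into vectors $\zeta$ and $\mu$. Evaluate $\min_b\{\|b-a\|^2+\|\zeta-Xb\|^2\}$ once by completing the square and using (2), and once after substituting $b=a+b'$. This gives
$$
\Phi_t+\|\zeta\|^2-\Phi_{t'}=(\zeta-Xa)^TS^{-1}(\zeta-Xa).
$$
Write $T=a^TX^TS^{-1}Xa=a^TA(I+A)^{-1}a$. Rearranging,
$$
T=\Phi_t-\Phi_{t'}+\zeta^T(I-S^{-1})\zeta+2\zeta^TS^{-1}Xa. \tag{6}
$$
Moreover,
$$
\operatorname{tr}(I-S^{-1})=\operatorname{tr}\big(A(I+A)^{-1}\big)\le\ln\frac{\det V_{t'}}{\det V_t}.
$$
Over any partition, these traces sum to at most $\ln\det V_D\le N\ln(1+D)$.

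First apply (6) to singletons, with $h_d=x_d^TV_{d-1}^{-1}x_d$. Since $\mu_de_d\le0$, summation gives $\sum_d\mathbb E\,e_d^2/(1+h_d)\lesssim N\Lambda$. The inequality $\min\{e_d^2,1\}\le(e_d^2+h_d)/(1+h_d)$ then yields $\sum_d\mathbb E\mu_d^2\lesssim N\Lambda$.

For a general interval, $S$ and $X$ are deterministic, $a$ is known at time $t$, and the $\zeta_d-\mu_d$ are bounded martingale differences. Hence
$$
\mathbb E\,\zeta^T(I-S^{-1})\zeta\le2\mathbb E\|\mu\|^2+C\operatorname{tr}(I-S^{-1}),
$$
$$
2\,\mathbb E\,\zeta^TS^{-1}Xa=2\,\mathbb E\,\mu^TS^{-1}Xa\le2\mathbb E\|\mu\|^2+\tfrac12\mathbb ET.
$$
Insert these bounds in (6) and sum over the partition. ∎

**Lemma 3.** *Let $Y\sim\mathcal N(a,I_k)$ with $k\ge1$. Let $F\ge0$ satisfy $\int_{\rho_0}^{2\rho_0}F(\rho\omega)\,d\rho/\rho\le\kappa$ for every $\rho_0>0$ and every unit vector $\omega$. Then $\mathbb EF(Y)\lesssim\kappa\sqrt{k+\|a\|^2}$.*

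*Proof.* Write $Y=e^\lambda\omega$, and let $f(\lambda,\omega)$ be the joint density with respect to $d\lambda$ and surface measure. With $g=Y-a$,
$$
\partial_\lambda\ln f=k-\|g\|^2-a^Tg.
$$
This variable has mean zero and variance $2k+\|a\|^2$. On any $\lambda$-interval of length $\ln2$, we have $\sup f\le\int(f/\ln2+|\partial_\lambda f|)\,d\lambda$. Partition the line into such intervals, apply the hypothesis on each, and integrate over $\omega$. The result is $\mathbb EF(Y)\le\kappa\big(1/\ln2+\sqrt{2k+\|a\|^2}\big)$. ∎

**Step 1: windows.** For every $t<D$, draw a perturbation and run steps 2–4 of Algorithm 1 as if a retraining had occurred at $t$. Call the samples up to the resulting stop, or up to $D$, the *window* of $t$. Since $(v_t,V_t)$ does not depend on the retraining times, the actual run consists of some of these windows. It suffices to sum nonnegative costs over all $t$.

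The window of $t$ is contained in $\mathcal I_t=\{t+1,\dots,\min(t+n(t),D)\}$. Write $m_t=m(\mathcal I_t)$. The intervals with a common value of $n(t)$ belong to one deterministic partition. Lemma 2 gives
$$
\sum_{t:\,n(t)=n}\mathbb Em_t\lesssim N\Lambda\quad\text{for each }n,\qquad\quad\sum_t\mathbb Em_t\lesssim N\Lambda^2. \tag{7}
$$

Fix $t$, condition on the labels up to $t$, and write $n=n(t)$ and $m=m_t$. The vector $\Delta=V_t^{1/2}(w-w^*)$ has law $\mathcal N(a,I)$, and $z_d-s_d=\tilde x_d^T\Delta$.

Split $\Delta=\Delta_++\Delta_-$, where $\Delta_+$ is the projection onto the eigenspaces of $A$ with eigenvalues greater than $1$. Let $k$ be their total dimension, and put $\Gamma=\Delta_-^TA\Delta_-$. The two components are independent. The definition of $m$ gives
$$
k+\|a_+\|^2+\mathbb E\Gamma\le2m. \tag{8}
$$
In particular, $m\ge1/2$ whenever $k\ge1$. Furthermore,
$$
|\hat p_d-p_d|\le\alpha_d+\beta_d,\qquad\alpha_d=|\tilde x_d^T\Delta_-|,\qquad\beta_d=\min\{1,|\tilde x_d^T\Delta_+|\}, \tag{9}
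$$
and $\sum_{d\in\mathcal I_t}\alpha_d^2=\Gamma$.

**Step 2: drift and noise.** Let $\psi_d(z)$ be the right side of (1) for $|z|\le B+1$. Extend it beyond each endpoint by its quadratic Taylor polynomial there. Then
$$
\psi_d(s_d)=0,\qquad|\psi_d'(s_d)|\le1,\qquad e^{-B-1}\le\psi_d''\le e^{B+1}.
$$
For $0\le j\le|\mathcal I_t|$ and $b\in\mathbb R^N$, put $Q_j(b)=\sum_{d=t+1}^{t+j}\psi_d(s_d+\tilde x_d^Tb)$. Taylor's theorem and Cauchy–Schwarz give
$$
|Q_j(b)|\le\sqrt{n\,b^TAb}+\tfrac12e^{B+1}\,b^TAb. \tag{10}
$$

Given $\Delta$, the variables $(e^{\ell_d}-2-\psi_d(z_d))\mathbf 1\{|z_d|\le B+1\}$, computed with the frozen vector $w$, are independent and centered. Each has range at most $e^{B+1}$. Call the window *quiet* if all their partial sums on $\mathcal I_t$ have magnitude at most $\tau/2$. By Hoeffding's inequality and a union bound, this fails with probability at most $2nD^{-8}\le D^{-2}$.

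**Step 3: the budget.** Suppose that $k=0$, $\Gamma\le1$ and the window is quiet. Then $|z_d|\le B+1$ throughout, and (10) gives $|Q_j(\Delta)|\le\tau/2$. No alarm occurs. By (8), the probability of an alarm is therefore at most $2m+D^{-2}$. By (7), the expected total number of alarms is $O(N\Lambda^2)$.

A retraining of type (a) that is not at a multiple of $L$ at least doubles $n(t)$. A maximal run of consecutive such retrainings has length at most $\log_2L$ and is preceded by an alarm. The expected number of retrainings is thus at most $D/L+CN\Lambda^3$.

**Step 4: the error before a stop.** We claim that
$$
\mathbb E\sum_{\text{window}}\beta_d^2\lesssim\mathbf 1\{k\ge1\}\,m\sqrt n\,\Lambda^{3/2}. \tag{11}
$$
This is immediate for $k=0$, so let $k\ge1$. Let $j(\Delta)$ be the largest $j$ such that $|Q_i(\Delta)|\le2\tau$ for all $i\le j$, and put
$$
F(\Delta)=\min\Big\{n,\ \sum_{d=t+1}^{t+j(\Delta)}(\tilde x_d^T\Delta_+)^2\Big\}.
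$$
Before the last sample of a quiet window, all logits have magnitude at most $B+1$ and $|Q_i(\Delta)|\le3\tau/2$. Hence a quiet window satisfies $\sum\beta_d^2\le1+F(\Delta)$. Other windows contribute at most $nD^{-2}\le1$ in expectation. It remains to bound $\mathbb EF$.

Condition on $\Delta_-$. If $\Gamma>n$, then $F\le\sqrt{n\Gamma}$. Otherwise (10) gives
$$
\tau':=2\tau+\max_j|Q_j(\Delta_-)|\lesssim\sqrt n\big(\sqrt\Lambda+\sqrt\Gamma\big).
$$
In this case, fix a unit vector $\omega$ in the $k$-dimensional subspace and define, for $\rho>0$,
$$
G_j(\rho)=\frac{Q_j(\Delta_-+\rho\omega)-Q_j(\Delta_-)}\rho,\qquad H_j=\sum_{d=t+1}^{t+j}(\tilde x_d^T\omega)^2.
$$
Since $G_j(\rho)=\int_0^1\omega^T\nabla Q_j(\Delta_-+\lambda\rho\omega)\,d\lambda$, the lower bound on $\psi_d''$ gives $G_j'\ge\frac12e^{-B-1}H_j$.

Suppose that $\rho_1,\rho_2\in[\rho_0,2\rho_0]$ both satisfy $F(\Delta_-+\rho\omega)>r>0$. Let $j$ be the smaller of the two indices $j(\Delta_-+\rho_i\omega)$. Then $4\rho_0^2H_j>r$, and $|G_j(\rho_i)|\le\tau'/\rho_0$ for $i=1,2$. The bound on $G_j'$ forces $|\rho_1-\rho_2|\lesssim\rho_0\tau'/r$. Integrating over the level $r$,
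$$
\int_{\rho_0}^{2\rho_0}F(\Delta_-+\rho\omega)\frac{d\rho}\rho\lesssim\int_0^n\min\{1,\tau'/r\}\,dr\lesssim\tau'\Lambda.
$$
Lemma 3 and (8) now give, in both cases for $\Gamma$,
$$
\mathbb E[F\mid\Delta_-]\lesssim\sqrt{nm}\,\Lambda\big(\sqrt\Lambda+\sqrt\Gamma\big).
$$
Since $\mathbb E\sqrt\Gamma\le\sqrt{2m}$ and $m\ge1/2$, this proves (11).

**Step 5: summation.** By Cauchy–Schwarz, (11) implies $\mathbb E\sum_{\text{window}}\beta_d\lesssim m\,n^{3/4}\Lambda^{3/4}$, where we again use $m\ge1/2$ when $k\ge1$. Apply (7) and sum the geometric series over $n=1,2,4,\dots,L$. Along the actual run,
$$
\mathbb E\sum_d\alpha_d^2\lesssim N\Lambda^2,\qquad
\mathbb E\sum_d\beta_d^2\lesssim N\sqrt L\,\Lambda^{5/2},\qquad
\mathbb E\sum_d\beta_d\lesssim NL^{3/4}\Lambda^{7/4}.
$$
Together with (9) and $\sum_d\alpha_d\le(D\sum_d\alpha_d^2)^{1/2}$, these prove the bounds on $\mathcal E_1$ and $\mathcal E_2$.

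The regret of sample $d$, averaged over its label, is the divergence $\mathrm{KL}(p_d\|\hat p_d)$. It is $O((\hat p_d-p_d)^2)$ when $|z_d|\le B+1$. A window contains at most one other sample. For that sample, $\|\tilde x_d\|\le\sqrt N$ gives
$$
\mathrm{KL}(p_d\|\hat p_d)\le\min\{|z_d-s_d|^2,|z_d-s_d|\}\le4\Gamma+2\sqrt N\,\|\Delta_+\|.
$$
By (8), the right side has expectation $O(\sqrt N\,m)$. By (7), these samples add $O(N^{3/2}\Lambda^2)$ in total, which proves the bound on $\mathcal R$. ∎

## Appendix C. Proof of Theorem 3

The lower bounds in part 2 are (3). That inequality also gives the lower bounds in parts 1 and 3 when $K>D/18$. For smaller $K$, we use the epochs and blocks of Appendix A.

*Part 1.* Take amplitude $0$ in ordinary blocks and $1/2$ in special blocks. For a timer, $Z_{jh}$ is determined by $\mathcal F$, and $\theta$ is independent of $\mathcal F$. With probability at least $1/2$, we have $|b_2-\theta|\ge1$. In that case each sample of the special block independently has logit error at least $1/2$ with probability at least $1/2$. Thus (5) holds with a constant denominator and a constant error size. Step 4 of Appendix A gives $\mathcal E_q\gtrsim JL\gtrsim ND/K$.

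For the upper bound, retrain every $L=\lceil D/K\rceil$ samples and deploy as in Algorithm 1. Relations (8) and (9) apply to each interval, and $\sum\beta_d^q\le L\,\mathbf 1\{k\ge1\}\le2Lm$. Lemma 2 and Cauchy–Schwarz give both bounds.

*Part 2.* Deploy as in Algorithm 1. After a retraining at $t$, retrain at the first $d$ with $\sum_{i=t+1}^dx_i^TV_t^{-1}x_i>1$. These times are deterministic. Since $\det(I+A)\ge1+\operatorname{tr}A$, the determinant of $V_t$ doubles between retrainings. There are therefore at most $N\log_2(1+D)$ of them.

Split off each sample that causes a retraining, at a cost of at most $1$. The remaining intervals have $k=0$. Relations (8) and (9) and Lemma 2 give $\mathcal E_2\lesssim N\Lambda$, and $\mathcal E_1\le\sqrt{D\mathcal E_2}$.

*Part 3.* Give each epoch four coordinates of its own, with weights $(\theta/2,-\theta/2)$ for a uniform $\theta\in\{\pm1\}^2$. Its features are $(\frac12\mathbf 1+\chi\nu,\frac12\mathbf 1-\chi\nu)$ on these coordinates and zero elsewhere, where $\nu\in\mathbb R^2$ and $\chi$ is a fresh uniform sign. The true logit is $\chi\theta^T\nu$. The vector deployed at the start of a block has logit $b_0+\chi b^T\nu$ for some $b\in\mathbb R^2$.

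Take $\nu=0$ in ordinary blocks. In the special block, take $\nu\perp b$ with $\|\nu\|_\infty=1/2$. In both cases, the view consists of the constant logit $b_0$ and independent fair labels. The two laws of the view therefore coincide.

Given $\mathcal F$, we have $|\theta^T\nu|\ge1/2$ with probability at least $1/2$. In that case, one of the two signs $\chi$ gives logit error at least $1/2$. Inequality (4) is unchanged, and (5) again holds with a constant denominator and a constant error size. Hence $\mathcal E_q\gtrsim ND/K$. ∎

## Appendix D. Proof of Theorem 4

The upper bound is the triangle inequality.

For the lower bound, give all users the same instance. For each $d$, their signed errors $X_1,\dots,X_U$ are independent and identically distributed, with some mean $\mu$. Jensen's inequality gives $\mathbb E|\sum_uX_u|\ge U|\mu|$. The Marcinkiewicz–Zygmund inequality states that independent centered integrable variables satisfy $\mathbb E|\sum_uY_u|\gtrsim\mathbb E(\sum_uY_u^2)^{1/2}$. Therefore
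$$
2\,\mathbb E\Big|\sum_uX_u\Big|\ge\mathbb E\Big|\sum_u(X_u-\mu)\Big|\gtrsim\sqrt U\,\mathbb E|X_1-\mu|.
$$
The two estimates give $\mathbb E|\hat P_d-P_d|\gtrsim\mathbb E|X_1|/\sqrt U$. Sum over $d$ and take the supremum over instances.

Finally, let $\mathcal S$ and $\mathcal S^*$ be the selected and the optimal sets of a period. Since $\sum_{\mathcal S}\hat P_d\ge\sum_{\mathcal S^*}\hat P_d$,
$$
\sum_{\mathcal S^*}P_d-\sum_{\mathcal S}P_d\le\sum_{\mathcal S\triangle\mathcal S^*}|\hat P_d-P_d|.
$$
Summing over the periods proves the last assertion. ∎
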